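# Optimal Shrinkage without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators of many unit-level means are usually justified either by normal errors or by holding out data. In this article, we ask when the optimal full-sample shrinkage rule can be learned without a model for the errors. There are $n$ units with $k$ observations each, and every unit has its own unknown distribution. We derive a distribution-free counterpart of Stein's identity, with a remainder that is exponentially small in $k$, and use it to construct an explicit estimator. For distributions with bounded densities and exponential tails, its regret matches the minimax regret under known normal errors, up to logarithms, once $k\ge\log^2 n$. For every $\gamma\in(0,1)$, a number of observations per unit of order $\log n$ is necessary and sufficient for normalized regret $n^{-\gamma}$. With fewer observations, minimax regret is $e^{-\Theta(k)}$, however many units there are. Some regularity is indispensable. Over all distributions on $[0,1]$, minimax regret equals $1/(4(1+\sqrt k)^2)$ for every $n$.

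## 1. Introduction

Empirical researchers often shrink noisy averages for many teachers, neighborhoods, or experimental subgroups. The best way to shrink depends on the unknown distribution of the true effects, so it has to be learned from the data.

Abadie and Kasy (2017) study the two standard ways of doing so. Stein's unbiased risk estimate (SURE) evaluates the estimator that uses all the data, but it requires normal errors. Cross-validation allows every unit its own error distribution, but it evaluates an estimator that discards an observation. As they point out in their Section 4.3, the efficiency guarantee for cross-validation does not cover the full-sample estimator that researchers report. This article studies the extent to which the two advantages can be combined.

**Setup.** We observe $k$ independent draws from each of $n$ distributions, and we want to estimate their means. The distributions need not share a variance or a shape, and both may be related to the mean in any way. The benchmark is the optimal shrinkage function of Abadie and Kasy, applied to averages of all $k$ observations. The benchmark may also use other sample moments, such as the sample variance. Regret is the excess of mean squared error over this benchmark. We normalize regret by multiplying it by $k$, so that the risk of an unshrunk average is of order one.

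**The full-sample risk function.** Holding out one observation changes the estimator being evaluated. The effect of that change can be estimated by holding out a second observation, the resulting error by holding out a third, and so on. Theorem 1 shows that this process yields a counterpart of Stein's identity. Under a mild overlap condition its remainder is exponentially small in $k$, even for discontinuous estimators.

**Data-driven choice of the shrinkage function.** Theorems 2 and 3 contain our main results. Consider shrinkage of the sample average when the distributions have bounded densities and exponential tails. The normalized minimax regret behaves as follows.

| Observations per unit | Normalized minimax regret |
|---|---|
| $k\le C\log n$ | $e^{-\Theta(k)}$ |
| $k/\log n\to\infty$ and $k=n^{o(1)}$ | $n^{-1+o(1)}$ |
| $k\ge\log^2 n$ | $\min\{1,\sqrt k/n\}$, up to powers of $\log n$ |

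The last line is also the rate when errors are known to be standard normal. By contrast, normal approximations and ordinary cross-validation leave errors that decay as powers of $k$. To guarantee a regret that is polynomially small in $n$, they need polynomially many observations per unit.

**Unrestricted distributions.** Theorem 4 shows that the held-out observation can matter a great deal without regularity. For general distributions on $[0,1]$, worst-case regret is the same with any number of units as with one.

**Roadmap.** Section 2 gives the setup and discusses earlier work. Section 3 derives the risk identity. Section 4 presents the estimator and the minimax rates. Section 5 treats unrestricted distributions and compares our results with cross-validation. Section 6 concludes. Proofs are in the appendix.

## 2. Setup

For $i=1,\dots,n$, we observe i.i.d. vectors $x_{1i},\dots,x_{ki}\in\mathbb R^d$ with distribution $P_i$. Units are independent, $n\ge3$, and $k\ge2$. The outcome $y_{ji}$ is the first coordinate of $x_{ji}$, and $\mu_i$ is its mean. Let

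$$S_i=\sum_{j=1}^k x_{ji},\qquad X_i=\frac1k\sum_{j=1}^k y_{ji}.$$

We drop the index $i$ when discussing a single unit. The first coordinate of $s\in\mathbb R^d$ is $s_1$, convolution powers are written $P^{*j}$, and $\|\cdot\|$ is the total variation norm. Mutually singular distributions are at distance two in this norm.

**Componentwise estimators.** A shrinkage function $m$ estimates $\mu_i$ by $m(S_i)$. The leading case is $d=1$, where this is an arbitrary function of the sample average. For $x=(y,y^2)$, it is an arbitrary function of the sample average and the sample variance.

**Risk and regret.** Let $\boldsymbol P=(P_1,\dots,P_n)$, and let $I$ be uniform on $\{1,\dots,n\}$. The compound risk $n^{-1}\sum_iE[(m(S_i)-\mu_i)^2]$ is minimized by

$$m^*_{\boldsymbol P}(s)=E[\mu_I\mid S_I=s].$$

Call the minimum $v^*_{\boldsymbol P}$. For an estimator $\widehat{\boldsymbol\mu}$, which may be any function of all $nk$ observations, define

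$$\operatorname{Reg}(\widehat{\boldsymbol\mu},\boldsymbol P)=\frac1n\sum_{i=1}^nE[(\widehat\mu_i-\mu_i)^2]-v^*_{\boldsymbol P},\qquad \mathcal R_{n,k}(\mathcal P)=\inf_{\widehat{\boldsymbol\mu}}\sup_{\boldsymbol P\in\mathcal P^n}\operatorname{Reg}(\widehat{\boldsymbol\mu},\boldsymbol P).$$

In the integrated, or empirical Bayes, version of the problem, the $P_i$ are i.i.d. draws from a distribution $\Pi$ on $\mathcal P$. The benchmark is then $\bar m^*_\Pi(s)=E_\Pi[\mu\mid S=s]$, with risk $\bar v^*_\Pi$. Write $\bar{\mathcal R}_{n,k}(\mathcal P)$ for the minimax regret over all such $\Pi$. Because $E_\Pi[v^*_{\boldsymbol P}]\le\bar v^*_\Pi$, we have $\bar{\mathcal R}_{n,k}\le\mathcal R_{n,k}$. We prove upper bounds for the larger quantity and lower bounds for the smaller one.

**Distributions.** The class $\mathcal P(d,\nu,B)$ consists of all distributions $P$ on $\mathbb R^d$ such that

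$$E_P\big[e^{|x|/B}\big]\le2\quad\text{and}\quad P^{*\nu}\text{ has a density bounded by }B.\tag{1}$$

The density need not be continuous. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,\nu,B)$ and may change from line to line.

### 2.1 Empirical examples

In a study of teachers, $y$ may be a test score. Ceiling effects then make the skewness of scores depend on teacher quality. In a study of neighborhoods, $y$ may be log earnings, whose dispersion and shape vary across places. A common additive error distribution is implausible in both cases. Condition (1), with $d=\nu=1$, permits this heterogeneity.

Researchers often shrink more when the estimated standard error is large. This is covered by $x=(y,y^2)$. If $y$ is sub-Gaussian with density at most $b$, then (1) holds with $\nu=3$ and a suitable $B$. Indeed, cylindrical coordinates around the diagonal of $\mathbb R^3$ show that $P^{*3}$ has density at most $\pi b^3/\sqrt3$.

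### 2.2 Statistical literature

The loss of one observation appears already in Robbins (1956), whose binomial procedure learns the Bayes rule for $k-1$ of the $k$ trials. Johns (1957) developed the idea for unknown likelihoods. The closest modern work is by Coey and Cunningham (2019) and Ignatiadis, Saha, Sun and Muralidharan (2023), who regress held-out observations on the remaining ones. The latter allow unit-specific distributions and use all remaining order statistics. Their regression targets the Bayes rule for $k-1$ observations. Our benchmark uses a fixed number of moments of all $k$.

Under exact normality, Jiang and Zhang (2009) obtain nearly parametric rates. Chen, Deb and Ignatiadis (2026) analyze procedures based on the normal likelihood when normality is only approximate. The quality of the approximation enters their bounds, and for sample averages it improves as a power of $k$. Their procedures need only summary statistics, while ours needs the individual observations. When all units share an additive error distribution, replicates can identify it (Li and Vuong, 1998). We impose no such structure.

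Several of our tools have precedents. Repeated removal of bias is the idea of the higher-order jackknife (Schucany, Gray and Owen, 1971) and of approximate functional differencing (Dhaene and Weidner, 2023). Exponentially shrinking identified sets arise in the panel models of Chernozhukov, Fernández-Val, Hahn and Newey (2013). Moment matching and the scale $k\asymp\log n$ appear in the estimation of binomial mixing distributions (Vinayak, Kong, Valiant and Kakade, 2019). Ratios of kernel estimates are used under normality by Zhang (1997) and Brown and Greenshtein (2009). Our lower bounds use the conjugate priors of Diaconis and Ylvisaker (1979) and the secret-sharing scheme of Shamir (1979).

## 3. The full-sample risk function

### 3.1 General characterization

Write a componentwise estimator as $X+g(S)$. Its risk is

$$\operatorname{var}(X)+E[g(S)^2]+2E[(X-\mu)g(S)].\tag{2}$$

The first term does not depend on $g$, and the second has an obvious unbiased estimate. Under normality, the identity of Stein (1981) handles the third. In general, the third term is a polynomial of degree $k+1$ in $P$, while expectations of statistics have degree at most $k$. The following construction makes up for the missing degree.

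Define differences with respect to the deletion of observations,

$$\Delta_lg=\sum_{J\subseteq\{1,\dots,l\}}(-1)^{|J|}\,g\Big(S-\sum_{j\in J}x_j\Big),$$

so that $\Delta_0g=g(S)$ and $\Delta_1g=g(S)-g(S-x_1)$. For $0\le r\le k-1$, define the statistic

$$T_rg=\sum_{l=1}^r(y_l-y_{l+1})\,\Delta_lg.$$

**Theorem 1 (Stein's identity without normality).** *Suppose that $E[y^2]<\infty$ and that $g$ is measurable, with $|g(s)|\le1+|s_1|/k$. Then*

$$E[(X-\mu)g(S)]=E[T_rg]+E[(y_{r+1}-\mu)\Delta_rg].\tag{3}$$

*Suppose also that, for some integer $\kappa\ge1$,*

$$\|P^{*\kappa}-P^{*(\kappa-1)}\|\le1/2.\tag{4}$$

*Then, for $r=\lfloor(k-1)/\kappa\rfloor$, the last term of (3) is at most $6(1+E[y^2])\,2^{-r}$ in absolute value.*

For $d=1$ and slowly varying $g$, the first term of $T_rg$ is close to $(y_1-y_2)y_1g'(S)$. Because $E[(y_1-y_2)y_1]=\operatorname{var}(y)$, this term resembles the SURE penalty. The later terms correct it without estimating any feature of $P$.

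Condition (4) says that a total does not reveal too clearly how many terms it contains. By the zero-two law (Ornstein and Sucheston, 1970; Foguel, 1975), the norm in (4) either equals two for every $\kappa$ or tends to zero. The condition therefore holds for some $\kappa$ if $P$ has an absolutely continuous component, an atom at zero, or atoms at two consecutive integers.

### 3.2 Data-driven choice of regularization parameters

Let $d=1$, and let $m(X,\lambda)$ be ridge, $X/(1+\lambda)$, lasso, $\operatorname{sign}(X)(|X|-\lambda)_+$, or pretest, $X\,1(|X|>\lambda)$. Put $g_\lambda(s)=m(s/k,\lambda)-s/k$, and write $T_{r,i}$ for the statistic computed from unit $i$. Define the criterion and the full-sample loss,

$$\widehat R_n(\lambda)=\frac1n\sum_{i=1}^n\big(g_\lambda(S_i)^2+2T_{r,i}g_\lambda\big),\qquad L_n(\lambda)=\frac1n\sum_{i=1}^n(m(X_i,\lambda)-\mu_i)^2.$$

**Corollary 1 (Tuning for full-sample loss).** *Suppose that the $P_i$ are i.i.d. draws from $\Pi$, that they satisfy (4) almost surely, and that $E_\Pi[y^4]\le B$. Let $r=\lfloor(k-1)/\kappa\rfloor$, and let $\widehat\lambda$ minimize $\widehat R_n$ over $[0,\infty]$ to within $1/n$. Then*

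$$E_\Pi\Big[L_n(\widehat\lambda)-\inf_\lambda L_n(\lambda)\Big]\le24(1+\sqrt B)\,2^{-r}+\frac{C_{k,B}}{\sqrt n}.$$

This is a full-sample counterpart of Theorem 4 of Abadie and Kasy (2017).

## 4. Data-driven choice of the shrinkage function

We now compete with all shrinkage functions at once. The difficulty is variance, because $\Delta_rg$ contains $2^r$ terms with alternating signs. We apply $T_r$ only to a kernel that varies so slowly that its successive differences decay geometrically. This loses almost nothing, because the density of a sum of $k$ terms has very little mass at high frequencies.

### 4.1 The estimator

Let $p_i$ be the density of $S_i$. Then

$$m^*_{\boldsymbol P}(s)=\frac{s_1}k-\frac{h(s)}{f(s)},\qquad f(s)=\frac1n\sum_{i=1}^np_i(s),\qquad h(s)=\frac1n\sum_{i=1}^n\Big(\frac{s_1}k-\mu_i\Big)p_i(s).$$

With homoskedastic normal errors, Tweedie's formula expresses $h$ through the derivative of $f$. We use Theorem 1 in its place. Given tuning parameters $L\ge1$ and $t>0$, set $r=\lceil L\rceil$, $w=\sqrt{8L}/t$, and

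$$K(u)=e^{-|u|^2/(2w^2)}\prod_{j=1}^d\frac{\sin(tu_j)}{\pi u_j},\qquad g_s(u)=K(s-u).$$

Estimate $f$ and $h$ from the units other than $i$ by

$$\widehat f_{-i}(s)=\frac1n\sum_{j\ne i}g_s(S_j),\qquad\widehat h_{-i}(s)=\frac1n\sum_{j\ne i}T_{r,j}\,g_s.$$

Let $\psi(h,f)$ be $h/f$ truncated to $[-t,t]$ if $f>0$, and zero otherwise. The estimator is

$$\widehat\mu_i=X_i-\psi\big(\widehat h_{-i}(S_i),\widehat f_{-i}(S_i)\big).\tag{5}$$

For $L\le\log n$, all $n$ estimates can be computed with $O(n^3)$ evaluations of $K$.

**Theorem 2 (Regret of the estimator).** *There are constants $C_0$ and $C$ such that, whenever $1\le L\le\log n$ and $C_0\sqrt{L/k}\le t\le1/C_0$, the estimator (5) satisfies*

$$k\operatorname{Reg}(\widehat{\boldsymbol\mu},\boldsymbol P)\le C\,(kt^2)^{d+1}\,k^{d/2}\exp\Big(-L+\frac{CL^2}{kt^2}\Big)$$

*for all $P_1,\dots,P_n\in\mathcal P(d,\nu,B)$.*

The researcher need not know $\nu$ or $B$ when $n\to\infty$ and $k/\log n\to\infty$. The choices $L=\log n$ and $t=\min\{L/\sqrt k,(L/k)^{1/4}\}$ then eventually satisfy the conditions, and the bound is $k^{d/2}n^{-1+o(1)}$.

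### 4.2 Minimax regret

The next theorem adds lower bounds. They apply to every estimator, including those that use more of a unit's own data than $S_i$.

**Theorem 3 (Minimax regret).** *Let $\mathcal P=\mathcal P(d,\nu,B)$, where $B$ exceeds a constant that depends only on $d$. There are constants $c$, $C$ and $C_*$ such that*

$$k\,\mathcal R_{n,k}(\mathcal P)\le\begin{cases}Ce^{-ck}&\text{if }k\le C_*\log n,\\[1ex] C(\log n)^{2d+2}\,\dfrac{k^{d/2}}n\,\exp\Big(\dfrac{C\log^2n}k\Big)&\text{if }k>C_*\log n,\end{cases}\tag{6}$$

*and, for all $n$ and $k$,*

$$k\,\bar{\mathcal R}_{n,k}(\mathcal P)\ge c\,e^{-Ck}+c\min\Big\{1,\frac{k^{d/2}}{n(\log n)^{d/2}}\Big\}.\tag{7}$$

*The second term of (7) remains a lower bound if every $P_i$ is known to be normal with identity covariance matrix.*

Unshrunk averages show that $k\mathcal R_{n,k}\le C$. Hence, for $k\ge\log^2n$, normalized minimax regret is $\min\{1,k^{d/2}/n\}$ up to powers of $\log n$. In this range, knowing that the errors are normal improves the rate by logarithmic factors at most.

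**Corollary 2 (Required number of observations).** *Fix $\gamma\in(0,1)$. As $n\to\infty$, the smallest $k$ for which $k\mathcal R_{n,k}(\mathcal P)\le n^{-\gamma}$ is of exact order $\log n$. The same holds for $\bar{\mathcal R}_{n,k}$.*

If the $P_i$ are drawn from an exponential family in $\mathcal P$ with sufficient statistic $x$, then $\bar m^*_\Pi$ is the posterior mean given all the data. The estimator (5) then competes with the full Bayes rule, without knowledge of the family.

## 5. Discussion and Extensions

### 5.1 Unrestricted distributions

The term $e^{-Ck}$ in (7) reflects a failure of identification. Infinitely many units reveal only the distribution $F=E_\Pi[P^{\otimes k}]$ of one unit's data. Define the regret that remains when $F$ is known,

$$\Gamma_k(\mathcal P)=\sup_F\ \inf_\delta\ \sup_{\Pi:\,E_\Pi[P^{\otimes k}]=F}\Big\{E_\Pi\big[(\delta(x_1,\dots,x_k)-\mu)^2\big]-\bar v^*_\Pi\Big\}.$$

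For one family of models we can compute this quantity exactly. Let $d=1$ and $0\le\epsilon<1$. Let $\mathcal P_\epsilon$ consist of all distributions on $[0,1]$ with mass at least $\epsilon$ at zero.

**Theorem 4 (The price of the last observation).** *We have*

$$\Gamma_k(\mathcal P_\epsilon)=\frac{(1-\epsilon)^{k+2}}{4(1+\sqrt k)^2}.$$

*The value is the same if the benchmark is the posterior mean given all $k$ observations. Moreover, for every $n$,*

$$\bar{\mathcal R}_{n,k}(\mathcal P_0)=\mathcal R_{n,k}(\mathcal P_0)=\frac1{4(1+\sqrt k)^2}.$$

The last expression is the minimax risk for the mean of a single distribution on $[0,1]$ (Hodges and Lehmann, 1950). Thus $F$ always identifies the Bayes rule for $k-1$ observations, but in the worst case it is of no help in matching the rule for $k$. Any fixed $\epsilon>0$ makes the gap exponentially small.

### 5.2 Comparison with cross-validation

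Refitting a cross-validated rule on the full sample does not deliver our rates. Suppose that $y\mid\mu\sim N(\mu,1)$ and $\mu\sim N(0,1/k)$, so that the optimal estimator is $X/2$. With infinitely many units, leave-one-out cross-validation selects the shrinkage factor $(k-1)/(2k-1)$. Applied to the average of $k-1$ observations, this factor has normalized regret $1/(2(2k-1))$. Applied to $X$, it has normalized regret $1/(2(2k-1)^2)$. Even in this simple example, normalized regret $n^{-\gamma}$ requires $k$ of order at least $n^{\gamma/2}$.

## 6. Conclusion

Repeated observations can replace a model for the errors in the estimation of many means. Under condition (1), logarithmically many observations per unit suffice to learn the optimal full-sample shrinkage function at any polynomial rate short of $1/n$. No method achieves such a rate with an order of magnitude fewer.

The analysis has limitations. Observations are i.i.d. within units, and the panel is balanced. The constants in the exponents of (6) and (7) do not match, so we do not determine the exact power of $n$ when $k$ is a fixed multiple of $\log n$. Finally, our constants are not optimized, and we have not examined the numerical performance of (5).

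## Appendix

### A.1 Proofs

**Proof of Theorem 1:** Let $\mathcal E_l=E[(y_{l+1}-\mu)\Delta_lg]$. By symmetry, $\mathcal E_0=E[(X-\mu)g(S)]$. The difference $\Delta_lg-\Delta_{l-1}g$ collects the terms with $l\in J$, so it does not depend on $x_l$. Therefore,

$$\mathcal E_{l-1}=E[(y_l-\mu)\Delta_lg]=E[(y_l-y_{l+1})\Delta_lg]+\mathcal E_l.$$

Summing over $l=1,\dots,r$ gives (3).

Let $D=P^{*\kappa}-P^{*(\kappa-1)}$. We have $E[\Delta_rg\mid x_{r+1}]=\int g(x_{r+1}+u)\,dH(u)$, where

$$H=(P-\delta_0)^{*r}*P^{*(k-1-r)}=D^{*r}*P^{*(k-1-r\kappa)}.$$

Condition (4) gives $\|H\|\le2^{-r}$. Because $\int|u_1|\,d|D|\le2\kappa E|y|$,

$$\int|u_1|\,d|H|\le\big(2^{-(r-1)}\,2r\kappa+2^{-r}(k-1-r\kappa)\big)E|y|\le2^{-r}\,4kE|y|.$$

Hence $|E[\Delta_rg\mid x_{r+1}]|\le2^{-r}(1+|y_{r+1}|+4E|y|)$. With $v=E[y^2]$, the Cauchy-Schwarz inequality gives $|\mathcal E_r|\le2^{-r}(\sqrt v+5v)\le6(1+v)2^{-r}$. $\square$

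**Proof of Corollary 1:** For all three estimators, $|g_\lambda(s)|\le|s|/k$. By (2) and Theorem 1, $E[L_n(\lambda)]-E[\widehat R_n(\lambda)]$ is within $12(1+\sqrt B)2^{-r}$ of a number that does not depend on $\lambda$. It follows that

$$L_n(\widehat\lambda)-\inf_\lambda L_n\le24(1+\sqrt B)2^{-r}+\frac1n+2\sup_\lambda|L_n-EL_n|+2\sup_\lambda|\widehat R_n-E\widehat R_n|.$$

Expand the square in $L_n$ and the differences in $\widehat R_n$. Each becomes a finite sum of sample averages of functions that are monotone in $\lambda$ at every data point. The subgraphs of such a family pick out at most $N+1$ subsets of $N$ points, so they form a VC class. The envelopes have second moments bounded in terms of $k$ and $B$. For a VC-subgraph class with envelope $G$, the expected supremum of the centered sample average is at most a constant times $\|G\|_2/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). $\square$

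The next lemma is used in the proof of Theorem 2. Let $\Lambda(\theta)=\log E[e^{\theta\cdot x}]$ and $dP_\theta=e^{\theta\cdot x-\Lambda(\theta)}dP$. Let $\varphi_\theta$ be the characteristic function of $P_\theta$, and put $\theta_0=1/(4B)$.

**Lemma A.1.** *Let $P\in\mathcal P(d,\nu,B)$.*

*(a) For $|\theta|\le\theta_0$, we have $E_\theta[e^{|x|/(2B)}]\le4$ and*

$$\int|\varphi_\theta|^{2\nu}\le C,\qquad|\varphi_\theta(\tau)|\le e^{-c\min(|\tau|^2,1)},\qquad cI_d\preceq\nabla^2\Lambda(\theta)\preceq CI_d.$$

*(b) For $k\ge k_0(d,\nu,B)$, the sum $S$ has a continuous density $p$. For all $s$ and all $0<\beta\le\theta_0$,*

$$\min_{|\theta|\le\beta}e^{k\Lambda(\theta)-\theta\cdot s}\le Ck^{d/2}p(s)+e^{-ck\beta^2}.$$

**Proof:** Condition (1) and Jensen's inequality give $|\Lambda(\theta)|\le\log2$ for $|\theta|\le1/B$. This implies the moment bound and the upper bound on $\nabla^2\Lambda$. The squared density of $P_\theta^{*\nu}$ has integral at most $Be^{\nu\Lambda(2\theta)-2\nu\Lambda(\theta)}\le8^\nu B$. Plancherel's identity then bounds $\int|\varphi_\theta|^{2\nu}$.

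Let $Y$ be the difference of two independent draws from $P_\theta^{*\nu}$. Its density is at most $8^\nu B$, and $\Pr(|Y|\le R)\ge1/2$ for a constant $R$. For $0<\eta\le1$ and $\tau\neq0$, the set

$$\{u:|u|\le R,\ \operatorname{dist}(\tau\cdot u,2\pi\mathbb Z)\le\eta\min(|\tau|,1)\}$$

is covered by at most $R|\tau|/\pi+2$ slabs of width $2\eta\min(1,1/|\tau|)$. Its volume is therefore at most $C\eta$. Fix $\eta$ so that $Y$ falls in this set with probability at most $1/4$. Then

$$1-|\varphi_\theta(\tau)|^{2\nu}=E[1-\cos(\tau\cdot Y)]\ge c\min(|\tau|^2,1).$$

This bounds $|\varphi_\theta|$. Letting $\tau\to0$ gives the lower bound on $\nabla^2\Lambda$ and completes (a).

For $k\ge2\nu$, the distribution $P_\theta^{*k}$ has a continuous density $p_\theta$, and

$$k^{d/2}p_\theta(k\nabla\Lambda(\theta))=(2\pi)^{-d}\int\Big(e^{-\mathrm i\tau\cdot\nabla\Lambda(\theta)/\sqrt k}\,\varphi_\theta(\tau/\sqrt k)\Big)^kd\tau.$$

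Third moments are uniformly bounded. The integrand therefore differs from $e^{-\tau'\nabla^2\Lambda(\theta)\tau/2}$ by $o(1)$, uniformly in $P$, $\theta$, and bounded $\tau$. By (a), it is dominated by $e^{-c|\tau|^2}$ on $|\tau|\le\sqrt k$, and the rest of the integral is at most $Ck^{d/2}e^{-ck}$. Hence the displayed quantity is at least a positive constant for $k\ge k_0$.

Now let $\theta$ attain the minimum in (b). If $|\theta|<\beta$, then $s=k\nabla\Lambda(\theta)$, and the minimum equals $p(s)/p_\theta(s)\le Ck^{d/2}p(s)$. If $|\theta|=\beta$, compare with the value at zero. Strong convexity gives $k\Lambda(\theta)-\theta\cdot s\le-ck\beta^2$. $\square$

**Proof of Theorem 2:** We take $C_0$ large relative to the other constants below, none of which depends on $C_0$. The assumptions imply $kt^2\ge C_0^2L$ and $k\ge C_0^4L$. In particular, $k\ge k_0$ and $r\le2L\le k-1$.

Choose $\beta$ so that $ck\beta^2=L$, with $c$ from Lemma A.1(b). Then $\beta\le\min(t,\theta_0)$. Put

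$$a=t\sqrt k,\qquad\rho=k^{-d/2}e^{-L},\qquad M=e^{w^2\beta^2/4}\le e^{CL^2/a^2},\qquad A=a^{2d}M\ge1.$$

We will use repeatedly that $t^d/n\le t^de^{-L}=a^d\rho$.

*Step 1: Second moments for one unit.* Let $U$ be uniform on $[-1,1]^d$, let $Z$ be an independent standard normal vector, and put $\xi=tU+Z/w$. Completing the square in the Gaussian factor of $K$ gives, for every $\theta\in\mathbb R^d$,

$$K(u)=(t/\pi)^d\,e^{w^2|\theta|^2/2}\,E_{U,Z}\big[e^{-\mathrm iw\theta\cdot Z}e^{\zeta\cdot u}\big],\qquad\zeta=\mathrm i\xi-\theta.\tag{A.1}$$

For the exponential function $g(u)=e^{\zeta\cdot(s-u)}$, differences factorize:

$$\Delta_lg=e^{\zeta\cdot(s-S)}\prod_{j=1}^l(1-e^{\zeta\cdot x_j}),\qquad|1-e^{\zeta\cdot x}|\le|\zeta|\,|x|\,e^{|\theta||x|}.$$

Let $|2\theta|\le\beta$ and $1\le l\le r$. Let $V$ be either $y_l-y_{l+1}$ or $y_{l+1}-\mu$. Changing measure to $P_{2\theta}$, under which the observations remain independent, and applying Lemma A.1(a), we get

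$$E|V\Delta_lg|^2\le e^{k\Lambda(2\theta)-2\theta\cdot s}(C|\zeta|)^{2l}.$$

Because $l\le2L$, we also have $(E|\zeta|^l)^{1/l}\le|\theta|+t\sqrt d+C\sqrt l/w\le Ct$. Minkowski's inequality applied to (A.1) now yields

$$\big(E|V\Delta_lg_s|^2\big)^{1/2}\le t^d\,e^{w^2|\theta|^2/2}\,e^{(k\Lambda(2\theta)-2\theta\cdot s)/2}\,(C_1t)^l\tag{A.2}$$

for a constant $C_1$. By (A.1), the same bound holds for $l=0$ and $V=1$.

We may assume $C_1t\le1/e$, so that $\sum_{l\ge1}(C_1t)^l\le Ct$. Sum (A.2) over $l$, minimize over $\theta$, and apply Lemma A.1(b). This gives

$$E[g_s(S)^2]+t^{-2}E[(T_rg_s)^2]\le Ct^{2d}k^{d/2}M\,(p(s)+\rho).\tag{A.3}$$

Taking $\theta=0$ instead gives

$$E[g_s(S)^2]+t^{-2}E[(T_rg_s)^2]\le Ct^{2d}.\tag{A.4}$$

*Step 2: Bias for one unit.* By (A.2) with $\theta=0$, the remainder in (3) for $g_s$ is at most $t^d(C_1t)^r\le Cta^d\rho$.

It remains to bound the smoothing bias. Put $e(s)=s_1/k-\mu$. Then $E[g_s(S)]=(K*p)(s)$ and $E[(X-\mu)g_s(S)]=(K*(ep))(s)$. The Fourier transform of $K$ is

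$$\widetilde K(\tau)=\Pr(\tau+Z/w\in[-t,t]^d).$$

For $|\tau|\le t/2$, it satisfies $0\le1-\widetilde K(\tau)\le2de^{-w^2t^2/8}=2de^{-L}$. The transform of $p$ is $\varphi_0^k$. The transform of $ep$ is $E[(y-\mu)e^{\mathrm i\tau\cdot x}]\varphi_0(\tau)^{k-1}$, and its first factor is at most $C\min(|\tau|,1)$ in modulus. Splitting the integral at $|\tau|=t/2$ and $|\tau|=1$, Lemma A.1(a) gives, for $j=0,1$,

$$\int(1-\widetilde K)\min(|\tau|,1)^j|\varphi_0|^{k-1}d\tau\le Ck^{-(d+j)/2}\big(e^{-L}+e^{-ckt^2}\big)+Ce^{-ck}\le Ct^j\rho.$$

By Fourier inversion and the bound on the remainder,

$$|E[g_s(S)]-p(s)|+t^{-1}|E[T_rg_s]-e(s)p(s)|\le Ca^d\rho.\tag{A.5}$$

*Step 3: Averaging over units.* Let $\widehat f$ and $\widehat h$ be the estimates that use all $n$ units. Independence, (A.3), and (A.5) imply, at every $s$,

$$E[(\widehat f-f)^2]+t^{-2}E[(\widehat h-h)^2]\le CA\rho\,(f+\rho).\tag{A.6}$$

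By (A.4), omitting one unit changes $\widehat f$ and $\widehat h/t$ by at most $Ct^d/n\le Ca^d\rho$ in $L^2$. So (A.6) also holds for $\widehat f_{-i}$ and $\widehat h_{-i}$.

*Step 4: The ratio.* For $f>0$ and all real $h,h',f'$,

$$|\psi(h',f')-\psi(h,f)|\le4\,\frac{|h'-h|+t|f'-f|}f.\tag{A.7}$$

If $f'<f/2$, this holds because the left side is at most $2t$. Where the second argument is at least $f/2$, the function $\psi$ has Lipschitz constants $2/f$ and $2t/f$ in its two arguments, which proves the other case.

Write $b=\psi(h,f)$, $\widehat b=\psi(\widehat h,\widehat f)$, and $\widehat b_{-i}=\psi(\widehat h_{-i},\widehat f_{-i})$. We claim that, at every $s$,

$$E[(\widehat b_{-i}-b)^2]+t\,E|\widehat b_{-i}-\widehat b|\le Ct^2A\,\frac\rho{f+\rho}.\tag{A.8}$$

For $f\le\rho$, this follows from truncation. For $f>\rho$, the first term is bounded by (A.6) and (A.7). For the second term, Chebyshev's inequality gives $\Pr(\widehat f<f/2)\le CA\rho/f$. On the complementary event, (A.7) gives

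$$|\widehat b_{-i}-\widehat b|\le\frac{8\,(|T_{r,i}g_s|+t|g_s(S_i)|)}{nf}.$$

By (A.4), the right side has expectation at most $Cta^d\rho/f$. This proves (A.8).

*Step 5: Regret.* Let $e_i(s)=s_1/k-\mu_i$, $z_i=(|e_i|-t)_+$, and $b^*=h/f$. Because $\widehat b_{-i}$ is independent of $S_i$,

$$\operatorname{Reg}=\int\frac1n\sum_ip_i\,E\big[(e_i-\widehat b_{-i})^2-(e_i-b^*)^2\big]\,ds.$$

The expression in brackets equals

$$(\widehat b_{-i}-b)^2-2(e_i-b)(\widehat b_{-i}-\widehat b)-2(e_i-b)(\widehat b-b)+\big((e_i-b)^2-(e_i-b^*)^2\big).$$

The second term is at most $4t|\widehat b_{-i}-\widehat b|+4tz_i$. Summed with weights $p_i/n$, the third and fourth terms become $-2f(b^*-b)(\widehat b-b)$ and $f(b^*-b)^2$. Now $|b^*-b|=(|b^*|-t)_+$, and $b^*$ is a weighted average of the $e_i$. By Jensen's inequality, these two terms total at most $n^{-1}\sum_ip_i(4tz_i+z_i^2)$. Using (A.8), we obtain

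$$\operatorname{Reg}\le Ct^2A\int\frac{\rho f}{f+\rho}\,ds+\frac1n\sum_iE\big[z_i(S_i)^2+8tz_i(S_i)\big].$$

Condition (1) gives $\Pr(|S_i|>2Bk)\le(2e^{-2})^k\le e^{-L}$. The integral is therefore at most $Ck^d\rho+e^{-L}\le Ck^{d/2}e^{-L}$.

Finally, take $\lambda=\sqrt{kL}$, so that $\lambda/k\le\theta_0$ and $\lambda t\ge C_0L$. Lemma A.1(a) gives $E[e^{\lambda|X_i-\mu_i|}]\le2e^{CL}$. For $j=1,2$, it follows that

$$E[z_i(S_i)^j]\le4\lambda^{-j}e^{CL-\lambda t}\le4t^je^{-L}.$$

Thus $\operatorname{Reg}\le Ct^2Ak^{d/2}e^{-L}$, which is the stated bound. $\square$

**Proof of Theorem 3:** *Upper bound.* For a constant $C_*\ge C_0^4$, take

$$L=\min\{\log n,\,k/C_*\},\qquad t=\min\{C_0L/\sqrt k,\,1/C_0\}.$$

If $L<1$, then $k<C_*$ and unshrunk averages satisfy (6). Otherwise Theorem 2 applies, with $kt^2\le C_0^2L^2$ and $L^2/(kt^2)\le1+C_0^2L^2/k$. It gives the bound $CL^{2d+2}k^{d/2}e^{-L+C'L^2/k}$, where $C'$ does not depend on $C_*$. For $L=\log n$, this is the second line of (6). For $L=k/C_*$ and $C_*\ge2C'$, it implies the first.

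*First term of the lower bound.* We construct two priors with the same distribution of the data and different optimal shrinkage functions. We also arrange that information beyond $S$ is almost useless under their average. It suffices to take $d=1$, because independent uniform coordinates can be appended.

On $[-1,1]$, consider the densities

$$p_{\theta,\eta}(y)=\exp\big(\theta y+\eta\,1(y>0)-\Psi(\theta,\eta)\big),\qquad|\theta|\le1,\quad|\eta|\le1/100.$$

They are bounded by 4, and their means are $\mu=\partial_\theta\Psi$. Let $\alpha=C_2k$, where $C_2\ge200$ is an absolute constant chosen below. Under $\Pi_0$, let $\eta$ be uniform, and let $\theta$ have conditional density $\pi(\theta\mid\eta)\propto e^{-\alpha\Psi(\theta,\eta)}$. We have

$$\log\frac{\sinh\theta}\theta-\frac1{100}\le\Psi(\theta,\eta)-\Psi(0,\eta)\le|\theta|.$$

The integral of $e^{-\alpha(\Psi(\theta,\eta)-\Psi(0,\eta))}$ over $\theta$ therefore lies between $1/\alpha$ and $2e^{\alpha/100}$. Because $\log\sinh1>0.16$,

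$$\pi(\pm1\mid\eta)\le\alpha e^{-\alpha/10},\qquad\pi(\theta\mid\eta)\ge\tfrac12e^{-1-\alpha/100}\quad\text{for }0\le\theta\le1/\alpha.\tag{A.9}$$

The logarithmic derivative of $\pi(\theta\mid\eta)\prod_jp_{\theta,\eta}(y_j)$ with respect to $\theta$ is $S-(\alpha+k)\mu$. Integrate the derivative over $\theta$, take absolute values, and then integrate over the data and $\eta$. Only the boundary terms in (A.9) remain, so

$$E_{\Pi_0}\Big|E_{\Pi_0}[\mu\mid y_1,\dots,y_k]-\frac S{\alpha+k}\Big|\le2e^{-\alpha/10}.$$

Both quantities inside the absolute value lie in $[-1,1]$. If $v_0$ is the Bayes risk under $\Pi_0$ given all $k$ observations, it follows that

$$\bar v^*_{\Pi_0}\le v_0+4e^{-\alpha/10}.\tag{A.10}$$

Now reparametrize by $\theta$ and $q=\Pr(y>0)$, so that $\log(q/(1-q))=\theta+\eta$. Then $P=qQ_\theta^++(1-q)Q_\theta^-$, where $Q^+_\theta$ has density proportional to $e^{\theta y}$ on $[0,1]$ and $Q^-_\theta$ is its translate by $-1$.

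Put $\delta=10^{-3}$. On the rectangle $0\le\theta\le1/\alpha$, $|q-1/2|\le\delta$, we have $|\eta|<1/100$. By (A.9), the density of $\Pi_0$ in $(\theta,q)$ is at least $e^{-\alpha/100}$ there. Define a signed measure on this rectangle by

$$dH=e^{-\alpha/100}\,\ell_{k+1}\big((q-1/2)/\delta\big)\,d\theta\,dq,$$

where $\ell_{k+1}$ is the Legendre polynomial. This polynomial is bounded by one on $[-1,1]$ and orthogonal to all polynomials of degree at most $k$. Because $P^{\otimes k}$ has degree $k$ in $q$, the measures $\Pi_\pm=\Pi_0\pm H$ are priors with the same distribution of the data as $\Pi_0$.

The average of any estimator's risks under $\Pi_+$ and $\Pi_-$ is therefore its risk under $\Pi_0$, which is at least $v_0$. Also, $\bar m^*_{\Pi_\pm}=\bar m^*_{\Pi_0}\pm u$ for some function $u$, so the two benchmark risks average to $\bar v^*_{\Pi_0}-E[u(S)^2]$. By (A.10),

$$\bar{\mathcal R}_{n,k}\ge E[u(S)^2]-4e^{-\alpha/10}\ge\Big|\int\mu\,\varphi(\pi)^k\,dH\Big|^2-4e^{-\alpha/10}.\tag{A.11}$$

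Here $\varphi$ is the characteristic function of $P$, and the integral equals $E[u(S)e^{\mathrm i\pi S}]$.

As a polynomial in $q$, $\mu\varphi(\pi)^k$ has degree $k+1$ and leading coefficient $z(\theta)^k$, where

$$z(\theta)=2\int e^{\mathrm i\pi y}\,dQ^+_\theta(y)=-\frac{2\theta\coth(\theta/2)}{\theta+\mathrm i\pi}.$$

On $[0,1/\alpha]$, we have $|z|\ge1$, and the argument of $z^k$ varies by at most $1/\pi$. Hence $|\int_0^{1/\alpha}z^k\,d\theta|\ge1/(2\alpha)$. The polynomial $\ell_{k+1}$ has squared norm $2/(2k+3)$ and leading coefficient at most $2^{k+1}$. Therefore,

$$\Big|\int\mu\,\varphi(\pi)^k\,dH\Big|\ge\frac{e^{-\alpha/100}}{2\alpha}\cdot\frac{\delta^{k+2}\,2^{-k}}{2k+3}\ge\frac{e^{-\alpha/100-C_3k}}\alpha$$

for an absolute constant $C_3$. For $C_2$ large enough, the right side of (A.11) is at least $e^{-\alpha/10}=e^{-C_2k/10}$.

*Second term of the lower bound.* Let $\delta=C_4\sqrt{\log(nk)/k}$. Choose $N=\max\{1,\lfloor1/\delta\rfloor^d\}$ points $v_1,\dots,v_N$ in $[0,1]^d$ at mutual distance at least $\delta$. Draw $\omega_1,\dots,\omega_N$ independently from the density $\cos^2(\pi\omega/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Under $\Pi_\omega$, a unit receives a uniform label $j$. Its distribution is normal with identity covariance and mean $v_j+(\omega_j/\sqrt k,0,\dots,0)$.

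Classifying $S/k$ to the nearest $v_j$ can fail only if $N>1$ and a standard normal vector has norm at least $\delta\sqrt k/2-1$. The resulting loss is at most 9. For $C_4$ large, it follows that $k\bar v^*_{\Pi_\omega}\le1/(24n)$.

Now reveal all labels to the estimator. If $n_j$ units have label $j$, their Fisher information about $\omega_j$ is $n_j$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\omega_j$ is at least $1/(n_j+\pi^2)$. The group containing a given unit has expected size at most $1+n/N$. Jensen's inequality gives

$$k\bar{\mathcal R}_{n,k}\ge\frac1{11+n/N}-\frac1{24n}\ge\frac1{24}\min\{1,N/n\}.$$

We have $N\ge c(k/\log(nk))^{d/2}$. If $k\le n^4$, then $\log(nk)\le5\log n$. If $k>n^4$, then $N\ge cn$. This gives the second term of (7). Averaging the two lower bounds completes the proof. $\square$

**Proof of Corollary 2:** If $k$ is a sufficiently large multiple of $\log n$, then (6) is below $n^{-\gamma}$ for large $n$. If $k$ is below a sufficiently small multiple of $\log n$, then the first term of (7) exceeds $n^{-\gamma}$ for large $n$. $\square$

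**Proof of Theorem 4:** Put $V_k=1/(4(1+\sqrt k)^2)$.

*Upper bound.* For a distribution on $[0,1]$, the estimator $m_0(S)=(S+\sqrt k/2)/(k+\sqrt k)$ has risk

$$\frac{k\operatorname{var}(y)+k(\mu-1/2)^2}{(k+\sqrt k)^2}\le V_k,$$

with equality for Bernoulli distributions. This proves $\mathcal R_{n,k}(\mathcal P_0)\le V_k$.

For $P\in\mathcal P_\epsilon$, write $P=\epsilon\delta_0+(1-\epsilon)Q$, and let $\mu_Q$ be the mean of $Q$. Let $J$ be the number of observations drawn from $Q$. By multilinearity, $F$ determines $E_\Pi[Q^{\otimes j}]$ for $j\le k$. It therefore determines $E_\Pi[\mu_QQ^{\otimes j}]$ for $j\le k-1$, and hence the function

$$m(S)=E_\Pi\big[\mu\,1(J<k)+(1-\epsilon)m_0(S)\,1(J=k)\mid S\big].$$

By Jensen's inequality, its regret satisfies

$$E[(m-\bar m^*_\Pi)^2]\le(1-\epsilon)^2E\big[(m_0(S)-\mu_Q)^2\,1(J=k)\big]\le(1-\epsilon)^{k+2}V_k.$$

Conditioning on all $k$ observations in place of $S$ proves the same bound for the other benchmark.

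*Lower bound.* We hide an encrypted copy of the mean in the fine detail of the observations, so that it can be read only from all $k$ of them.

Draw $p\sim\operatorname{Beta}(\sqrt k/2,\sqrt k/2)$. For $k$ Bernoulli trials, the Bayes rule under this prior is $m_0$, so the Bayes risk is $V_k$. Let $G_a$ be the posterior distribution function of $p$ after $a$ successes. Fix a prime $q>k$ and a key $\omega\in\mathbb Z_q$. With arithmetic modulo $q$, put

$$\sigma_a=\lfloor qG_a(p)\rfloor+\omega,\qquad a=0,\dots,k.$$

Draw $\alpha_1,\dots,\alpha_{k-1}$ independently and uniformly from $\mathbb Z_q$. Set $\alpha_0=0$, $\alpha_k=\sigma_k$, and $\beta_{k-a}=\sigma_a-\alpha_a$ for $a=0,\dots,k$. For $j=1,\dots,k$, let $f_j^1$ and $f_j^0$ be polynomials over $\mathbb Z_q$ of degree at most $j-1$. Their coefficients on the power $j-1$ are $\alpha_j$ and $\beta_j$, respectively. All their other coefficients are independent and uniform.

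A symbol is a vector $(z,u,f_1^z(u),\dots,f_k^z(u))$, where $z\sim\operatorname{Bernoulli}(p)$ and $u$ is independent and uniform on $\mathbb Z_q$. Assign to each possible symbol a fixed number in $(0,1)$ within $1/q$ of its $z$, with these numbers linearly independent over the rationals. Let $Q$ be the distribution of the number assigned to a random symbol, and let $P=\epsilon\delta_0+(1-\epsilon)Q$.

The random choice of $p$ and of the polynomials defines a prior $\Pi_\omega$ on $\mathcal P_\epsilon$, with $|\mu-(1-\epsilon)p|\le1/q$. By linear independence, $S$ determines the observations up to order. Hence $\bar m^*_{\Pi_\omega}$ is the posterior mean given all the data, and any estimator $\delta$ has regret $E[(\delta-\bar m^*_{\Pi_\omega})^2]$.

Condition on $p$ and on the values of $(z,u)$ in the observed symbols. Suppose that $a$ of them have $z=1$ and $b$ have $z=0$. For $j>a$, the values of $f_j^1$ at the distinct observed points are uniform and independent of $\alpha_j$, by polynomial interpolation. The same holds for $f^0_j$ and $\beta_j$ when $j>b$. So the remaining data depend on $(p,\omega)$ only through

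$$(\alpha_1,\dots,\alpha_a,\beta_1,\dots,\beta_b).$$

If $a+b<k$, this vector is uniform. If $a+b=k$, it is uniform subject to $\alpha_a+\beta_b=\sigma_a$. In the second case, $G_a(p)$ is uniform given the values of $z$, so $\sigma_a$ is uniform whatever the key. The distribution of the data therefore does not depend on $\omega$.

Now draw the key uniformly, with the same key for all units. Given $J=k$ and $a$, the variable $\sigma_a$ is independent of $p$. The data of other units are independent of the key and of this unit. The posterior of $p$ given all data is thus $G_a$, and every estimator satisfies

$$E\big[(\delta-(1-\epsilon)p)^2\mid J=k\big]\ge(1-\epsilon)^2V_k.$$

The benchmark, however, knows the key. Given $J=k$, the observed values of $u$ are distinct with probability at least $1-k^2/q$. In that case interpolation recovers $\alpha_a$ and $\beta_b$, and hence $\lfloor qG_a(p)\rfloor$. Each $G_a^{-1}$ is continuous on $[0,1]$, so

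$$E\big[(\bar m^*_{\Pi_\omega}-(1-\epsilon)p)^2\mid J=k\big]\to0\quad\text{as }q\to\infty.$$

The event $J=k$ has probability $(1-\epsilon)^k$. By the triangle inequality in $L^2$, regret averaged over keys is at least $(1-\epsilon)^{k+2}V_k-o(1)$, uniformly over estimators and over $n$. Letting $q\to\infty$ proves the lower bounds for both $\Gamma_k$ and $\bar{\mathcal R}_{n,k}$. $\square$
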